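# Sharp Degree Thresholds for the Polynomial Galerkin Gain in the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin algorithm for the feedback particle filter computes a gain from $N$ particles and the polynomials of degree at most $M$. This paper determines how fast $M$ may grow with $N$. The particles are i.i.d. with Gaussian-type tails in a fixed dimension $d$. The observation function has polynomial growth and stays away from its mean far out in some cone. The mean-square error at the particles then has a sharp threshold at
$$M_*=\frac{(\log N)^{3/2}}{\sqrt{(6d-2)\log\log N}}.$$
In probability, it tends to zero if $M\to\infty$ with $M\le(1-\delta)M_*$, and to infinity if $M\ge(1+\delta)M_*$. Consequently, no choice of degree gives a rate $N^{-\alpha}$ unless the exact gain is an entire function. In the scalar linear Gaussian case, gains of the wrong sign appear much earlier, at the sharp threshold $\frac12\log N$.

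## I. Introduction

The subject of this paper is the number of basis functions that a particle population can support in a computation arising in nonlinear filtering. The filtering model is
$$dX_t=a(X_t)\,dt+dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,$$
with state $X_t\in\mathbb R^d$, scalar observation $Z_t$, and independent Wiener processes $B,W$. The feedback particle filter [2] represents the posterior by $N$ equally weighted particles, driven by
$$dX^i_t=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X^i_t)\circ\Big(dZ_t-\frac{h(X^i_t)+\hat h_t}{2}\,dt\Big).$$
At a fixed time, let $\rho$ be the density of the particles and let $\hat h=\int h\rho\,dx$. The gain is $\mathsf K=\nabla\phi$, where
$$-\Delta_\rho\phi:=-\frac1\rho\nabla\cdot(\rho\nabla\phi)=h-\hat h. \tag{1}$$

The Galerkin algorithm [3] solves the weak form of (1) on a finite-dimensional space, with particle averages in place of integrals. Taghvaei and Mehta [1] analyze it for a fixed number of eigenfunctions. In experiments with polynomials, they find that adding modes makes the gain change sign at some particles, and they attribute this to the Gibbs phenomenon. This motivates their kernel-based algorithm, which is analyzed further in [4]. Error estimates for a different Galerkin scheme, which starts from a density estimate, appear in [5].

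The experiments in [1] raise a question: *how many polynomial modes can $N$ particles support?* The filter uses the gain only at the particles. In ordinary regression, the variance at the sample points is proportional to the number of parameters divided by $N$. This suggests that any degree $M=o(N^{1/d})$ is safe, which turns out to be far from true.

The contributions are as follows. They concern i.i.d. particles at a fixed time, under Assumptions A1–A2 below.

1. The sampling error is determined to leading exponential order for $(\frac12+\delta)\log N\le M\le(\log N)^2$ (Theorem 1).
2. The sharp threshold for mean-square consistency at the particles is (Theorem 2)
$$M_*:=\frac{(\log N)^{3/2}}{\sqrt{(6d-2)\log\log N}}. \tag{2}$$
3. An algebraic rate is impossible, even with an oracle choice of $M$, unless $\mathsf K$ is entire (Theorem 3). This excludes such a rate for the bimodal example of [1].
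4. The sampling error has two earlier thresholds: $\frac12\log N$ for its maximum over the particles, and approximately $1.366\log N$ for its norm in $L^2(\rho)$ (Theorem 4).

The closest mathematical work concerns polynomial least squares. The stability criterion of [6] requires bounded basis functions. Sufficient sample sizes for Hermite polynomials, exponential in the degree, appear in [7]. For Jacobi sampling on an interval, necessary and sufficient sizes are known up to a logarithm [8]. Instability of polynomial fits has also been studied in score matching [12]. To our knowledge, no sharp threshold was known for the Galerkin gain, and the scale (2) has not appeared before.

Several ideas are borrowed. The mechanism is a Runge phenomenon: a polynomial that is bounded at sparse nodes can be very large between them [9], [10]. Its use in impossibility theorems goes back to [11]. Lemma 2 is a standard weighted growth estimate [13], and the cells in Lemma 4 follow the scaling used for Gaussian polytopes [14].

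Sec. II contains the preliminaries, Sec. III the error formula, and Sec. IV the thresholds. All proofs are in the Appendix.

## II. Mathematical Preliminaries

**Problem statement:** Let $X^1,\dots,X^N$ be independent with law $d\mu=\rho\,dx$. Find the degrees $M=M(N)$ for which the Galerkin gain approximates $\mathsf K(X^1),\dots,\mathsf K(X^N)$.

The space of polynomials of total degree at most $M$ is denoted by $\mathcal P_M$. We write
$$L=\log N,\qquad \ell=\log\log N,\qquad \|f\|_N^2=\frac1N\sum_i|f(X^i)|^2,\qquad \|f\|_2^2=\int|f|^2d\mu .$$
Limits are taken as $N\to\infty$ with $d,\rho,h$ fixed, and "w.h.p." means with probability tending to one.

The following are assumed throughout.

- **Assumption A1:** The density $\rho$ is positive and $C^2$. In suitable affine coordinates and for some $\gamma\ge0$, both $\log\rho(x)+\frac12(|x|-\gamma)^2$ and $\nabla\log\rho(x)+x$ are bounded.
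- **Assumption A2:** The function $h$ is $C^1$ and has polynomial growth. There is a nonempty open cone in which $|h(x)-\hat h|$ is bounded away from zero for all large $|x|$.

The case $\gamma=0$ contains the bounded perturbations of Gaussians assumed in [1]. Assumption A2 holds for every nonconstant polynomial, and for bounded sensors such as $\arctan x_1$.

Under A1, $\mu$ satisfies a Poincaré inequality [15]. Hence (1) has a weak solution in $H^1(\mu)$, unique up to a constant (cf. [16]). It is $C^2$ by elliptic regularity.

**Example 1.** If $\rho$ is Gaussian and $h$ is a nonconstant polynomial, then $\phi$ is a polynomial of the same degree. For linear $h$, $\mathsf K$ is the constant Kalman gain.

**Example 2.** The running example of [1] is $\rho=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$ with $h(x)=x$. It satisfies A1 in the coordinate $x/\sigma$, with $\gamma=1/\sigma$. Integration of (1) gives
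$$\mathsf K(x)=\sigma^2+\frac{1}{2\cosh(x/\sigma^2)}\int_{-1}^1e^{(2xy+1-y^2)/(2\sigma^2)}\,dy. \tag{3}$$

## III. Error of the Galerkin Gain

**Weak formulation:** Let $\hat h_N=\frac1N\sum_ih(X^i)$ be the empirical mean used by the filter. The Galerkin gain is a field $\mathsf K_{M,N}\in\nabla\mathcal P_M$ such that
$$\sum_i\mathsf K_{M,N}(X^i)\cdot\nabla\psi(X^i)=\sum_i\big(h(X^i)-\hat h_N\big)\psi(X^i),\qquad\forall\,\psi\in\mathcal P_M. \tag{4}$$
Any two solutions agree at the particles. Define $\mathrm{mse}(M,N)=\|\mathsf K_{M,N}-\mathsf K\|_N^2$, with the value $\infty$ if (4) has no solution.

Let $\Pi\mathsf K$ be the best approximation of $\mathsf K$ from $\nabla\mathcal P_M$ in $\|\cdot\|_N$. The *sampling error* is $\eta:=\mathsf K_{M,N}-\Pi\mathsf K$. By orthogonality,
$$\mathrm{mse}(M,N)=\|\Pi\mathsf K-\mathsf K\|_N^2+\|\eta\|_N^2. \tag{5}$$
In Example 1, with $M\ge\deg h$, $\eta$ is the whole error.

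Subtracting the normal equations for $\Pi\mathsf K$ from (4) gives, for $\psi\in\mathcal P_M$,
$$\sum_i\eta(X^i)\cdot\nabla\psi(X^i)=\xi(\psi):=\sum_i\big[(h-\hat h_N)\psi-\nabla\phi\cdot\nabla\psi\big](X^i). \tag{6}$$
Therefore
$$N\|\eta\|_N=\sup\{\xi(\psi):\psi\in\mathcal P_M,\ \|\nabla\psi\|_N\le1\}. \tag{7}$$
The supremum is infinite exactly when (4) has no solution. In particular, $\|\eta\|_N$ is nondecreasing in $M$.

**Convergence analysis:** The following theorem is the main estimate. It is proved in Appendices A–D.

**Theorem 1.** *Assume A1–A2. Fix $\delta>0$, let $(\frac12+\delta)L\le M\le L^2$, and set*
$$\Gamma=\Big(M-\frac L2\Big)\sqrt{\frac{d\log M-\ell/2}{L}}. \tag{8}$$
*Then w.h.p. (4) has a unique solution, and:*

*(i) $\|\eta\|_N=N^{-1/2}e^{(1+o(1))\Gamma}$.*

*(ii) $\max_i|\eta(X^i)|=e^{(1+o(1))\Gamma}$.*

*(iii) If $d=1$, both $\max_i\eta(X^i)$ and $-\min_i\eta(X^i)$ equal $e^{(1+o(1))\Gamma}$.*

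**Remark 1.** The left side of (4) sees only gradients at the particles, while the right side sees values. In the sparse outer shell of the sample, the gradients do not control the values. The proof constructs a polynomial whose gradient is comparatively small at every particle and whose value at one outlying particle is about $e^\Gamma$. It also shows that this is essentially the worst case.

## IV. Thresholds for the Degree

**Mean-square error:** The next two results concern the total error. They are proved in Appendix E.

**Theorem 2.** *Assume A1–A2 and fix $\delta\in(0,1)$.*

*(i) If $M\to\infty$ and $M\le(1-\delta)M_*$, then $\mathrm{mse}(M,N)\to0$ in probability.*

*(ii) W.h.p., $\mathrm{mse}(M,N)\ge N^{\delta-o(1)}$ simultaneously for all $M\ge(1+\delta)M_*$.*

The particles occupy a ball of radius of order $\sqrt L$. Because of the iterated logarithm in (2), the admissible degree per unit length is $o(L)$. This limits the attainable accuracy.

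**Theorem 3.** *Assume A1–A2. Suppose that, for some $\alpha>0$,*
$$\liminf_{N\to\infty}\mathsf P\big[\mathrm{mse}(M,N)\le N^{-\alpha}\text{ for some }M\big]>0.$$
*Then $\mathsf K$ extends to an entire function on $\mathbb C^d$.*

**Example 3.** In (3), the denominator vanishes at $x=i\pi\sigma^2/2$. The integral there equals $\int_{-1}^1\cos(\pi y/2)e^{(1-y^2)/(2\sigma^2)}dy>0$, so $\mathsf K$ has a pole. Thus no rule for selecting $M$ achieves an algebraic rate in the bimodal example, although its gain is real analytic.

**Other norms:** For $\kappa\ge\frac12$ define the increasing function
$$J(\kappa)=\kappa\operatorname{arccosh}(2\kappa)-\sqrt{\kappa^2-1/4},$$
and let $\kappa_*\approx1.366$ solve $J(\kappa_*)=1$. The next result is proved in Appendix F.

**Theorem 4.** *Assume A1–A2 and let $M/L\to\kappa\in[0,\infty)$. W.h.p. (4) has a unique solution, and:*

*(i) $\max_i|\eta(X^i)|$ tends in probability to $0$ if $\kappa<\frac12$, and to $\infty$ if $\kappa>\frac12$.*

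*(ii) $\|\eta\|_2^2\le N^{-1+o(1)}$ if $\kappa\le\frac12$, and $\|\eta\|_2^2=N^{J(\kappa)-1+o(1)}$ if $\kappa>\frac12$.*

**Example 4.** Let $\rho=\mathcal N(0,1)$ and $h(x)=x$, so that $\mathsf K\equiv1$. For $M\sim\kappa\log N$, the limits in probability are as follows.

| | $\min_i\mathsf K_{M,N}(X^i)$ | $L^2(\mu)$ error | $\mathrm{mse}$ |
|---|---|---|---|
| $0<\kappa<\frac12$ | $1$ | $0$ | $0$ |
| $\frac12<\kappa<\kappa_*$ | $-\infty$ | $0$ | $0$ |
| $\kappa>\kappa_*$ | $-\infty$ | $\infty$ | $0$ |

The exact gain lies in every Galerkin space. Wrong signs therefore occur even when there is no truncation error, and hence no Gibbs phenomenon.

**Remark 2.** The results are asymptotic, and the error terms in the proofs decay slowly. They do not apportion the errors seen in [1] at $N=200$ between truncation and sampling.

## Appendix

### A. Notation and standard tools

We work in the coordinates of A1. This replaces the dot product between gradients by a fixed equivalent inner product. The change affects only constants and is suppressed. Constants $c,C>0$ do not depend on $N$ and may change from line to line. In Appendices A–D, $M$ is as in Theorem 1.

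Let $B(t)$ be the closed ball of radius $t$ about the origin, and set
$$R=\gamma+\sqrt{2L},\qquad \nu=M/\sqrt L,\qquad w(x)=e^{(R^2-|x|^2)/4},\qquad [f]_t=\sup_{B(t)}|f|w.$$
The same formula defines $w$ on $\mathbb R$. By A1,
$$N\rho(x)\asymp w(x)^2e^{\gamma(|x|-R)}. \tag{9}$$
We have $\nu\ge cR$ and $\Gamma\asymp\nu\sqrt\ell$. Thus the factors $L^C$, $e^{C\ell^4}$ and $e^{C\nu}$ are all $e^{o(\Gamma)}$.

Define radii $r<r_0<b_0<b$ by
$$\begin{aligned}r^2&=R^2-\ell-2d\log\nu-\sqrt\ell,& r_0^2&=r^2+2\sqrt\ell,\\ b^2&=R^2+(d-2)\ell+\sqrt\ell,& b_0^2&=b^2-2\sqrt\ell.\end{aligned}$$
Let $s=\operatorname{arccosh}(b/r)$. Since $b^2-r^2\sim2d\log M-\ell$ and $r^2\sim2L$,
$$(M-r^2/4)\,s\sim\Gamma. \tag{10}$$

For $t=R+O(1)$ and a unit vector $\theta$, integration of (9) gives
$$N\mu(|x|>t)\asymp R^{d-2}w(t)^2,\qquad N\mu(|\theta\cdot x|>t)\le Cw(t)^2/R. \tag{11}$$
The first estimate also holds within the cone of A2. It is of order $e^{-\sqrt\ell/2}$ at $t=b$ and $e^{\sqrt\ell/2}$ at $t=b_0$. So w.h.p. all particles lie in $B(b)$, and some particle $X^*$ in the cone has $|X^*|\ge b_0$. By (9) and the Markov and Chebyshev inequalities, w.h.p. also
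$$\sum_iw(X^i)^{-2}\le L^C,\qquad|\hat h_N-\hat h|\le L/\sqrt N. \tag{12}$$
We work on these events.

The following known facts are used. In (T1)–(T3), $P$ is a polynomial of degree at most $n$, with $n\ge1$.

**(T1) Markov's polynomial inequality.** On a ball of radius at least one, $\sup|\nabla P|\le Cn^2\sup|P|$. Hence $|P|\ge\frac12\sup|P|$ on a subset of volume at least $cn^{-2d}$.

**(T2) Remez inequality [17].** For a convex body $Q$ and a measurable $S\subset Q$ of positive volume, $\sup_Q|P|\le(4d|Q|/|S|)^n\sup_S|P|$.

**(T3) Lundin's formula [18, §5.4].** For $z\in\mathbb C^d$, $|P(z)|\le e^{n\tau}\sup_{B(t)}|P|$, where $\tau\ge0$ and $t^2\cosh2\tau=|z|^2+|\sum_jz_j^2-t^2|$.

**(T4) Vapnik–Chervonenkis inequality [19, Ch. 12–13].** Consider the sets $\{f\ge0\}$, with $f$ in a linear space of dimension $D$, and $n>2D$ i.i.d. points. The probability that the empirical frequency of some such set differs from its probability by more than $\tau$ is at most $8(en/D)^De^{-n\tau^2/32}$.

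**(T5) Hermite bounds.** Let $m=\lceil R^2/4\rceil$ and $H=e^{-R^2/4}\mathrm{He}_m/\sqrt{m!}$, where $\mathrm{He}_m$ is the monic Hermite polynomial for the standard Gaussian. Cramér's inequality $|\mathrm{He}_m(t)|\le C\sqrt{m!}\,e^{t^2/4}$ and the identity $\mathrm{He}_m'=m\mathrm{He}_{m-1}$ give
$$|H|w\le C,\qquad|H'|w\le CR\qquad\text{on }\mathbb R.$$
The turning-point asymptotics [20, Thm. 8.22.9(c)] give
$$H(t)w(t)\ge cL^{-1/12}\qquad\text{for }|t-R|\le L^{-1/4}.$$

We also need a polynomial substitute for $w$. For fixed $\lambda\ge1$, truncate the exponential series for $e^{-|x|^2/4}$ at index $\lceil2\lambda^2R^2\rceil$ and multiply by $e^{R^2/4}$. By Taylor's remainder bound, this gives a polynomial $\tilde w$ with
$$\deg\tilde w=O(L),\qquad w/2\le\tilde w\le2w\quad\text{on }B(\lambda R). \tag{13}$$

### B. Four lemmas

**Lemma 1.** *The gradient $\nabla\phi$ has polynomial growth.*

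*Proof.* Let $U=(1+|x|^2)^p$ with $p$ large. By A1, $-\Delta_\rho U\ge cU$ outside some ball. Choose $C$ so that $CU\ge|\phi|$ on that ball and $-C\Delta_\rho U\ge|h-\hat h|$ outside it. The function $v=(\pm\phi-CU)^+\in H^1(\mu)$ vanishes on the ball, and
$$\int|\nabla v|^2d\mu=\int\big(\pm(h-\hat h)+C\Delta_\rho U\big)v\,d\mu\le0.$$
So $v=0$ and $|\phi|\le CU$. Now apply the interior gradient estimate on the ball of radius $(1+|x|)^{-1}$ about $x$. After rescaling to the unit ball, the drift is bounded uniformly in $x$. ∎

**Lemma 2 (extrapolation).** *Let $f$ be a univariate polynomial of degree at most $n$, with $|f|w\le W$ on $[-\varrho,\varrho]$ and $W>0$. There is an analytic function $F$ on the closed unit disc, with $|F|\le1$, such that*
$$(|f|w)(\varrho\cosh\sigma)=W\,|F(e^{-\sigma})|\exp\Big(n\sigma-\frac{\varrho^2}8\sinh2\sigma\Big),\qquad\sigma\ge0. \tag{14}$$

*Proof.* The function
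$$F(\zeta)=W^{-1}e^{R^2/4}\,\zeta^nf\big(\tfrac\varrho2(\zeta+\zeta^{-1})\big)\,e^{-\varrho^2(1+\zeta^2)/8}$$
is entire, and $|F(e^{i\vartheta})|=(|f|w)(\varrho\cos\vartheta)/W\le1$. Apply the maximum principle, and substitute $\zeta=e^{-\sigma}$. ∎

Restrict to lines through the origin and use $\sinh2\sigma\ge2\sigma$. For any scalar or vector polynomial $f$ of degree at most $n$, where $n\ge r^2/4$, this gives
$$[f]_b\le e^{(n-r^2/4)s}[f]_r. \tag{15}$$

For a set $D$, let $\xi_D$ be the sum defining $\xi$ in (6), restricted to the particles in $D$.

**Lemma 3 (residual).** *Fix a deterministic family of at most $L^C$ convex bodies $D$ with $B(r)\subset D\subset B(b)$. W.h.p., for all these $D$ and all $\psi\in\mathcal P_M$,*
$$|\xi_D(\psi)|\le L^C\sup_D(|\psi|+|\nabla\psi|)w.$$
*Moreover, w.h.p. $|\xi(\psi)|\le L^C[\nabla\psi]_b$ for all $\psi\in\mathcal P_M$.*

*Proof.* Denote the supremum by $\|\psi\|_D$, and put $G_\psi=1_D\big((h-\hat h)\psi-\nabla\phi\cdot\nabla\psi\big)$. By (12) and Cauchy–Schwarz,
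$$\Big|\xi_D(\psi)-\sum_iG_\psi(X^i)\Big|\le\frac L{\sqrt N}\|\psi\|_D\sum_iw(X^i)^{-1}\le L^C\|\psi\|_D.$$
By (1) and the divergence theorem, the mean of $\sum_iG_\psi(X^i)$ is $-N\int_{\partial D}\psi\,\rho\,\partial_n\phi$. This is at most $L^C\|\psi\|_D$ in modulus, by Lemma 1, (9), and the bound $w\le w(r)\le L^C$ on $\partial D$. The variance is at most $N\int G_\psi^2\rho\le L^C\|\psi\|_D^2$.

To make the bound uniform in $\psi$, take an Auerbach basis of $(\mathcal P_M,\|\cdot\|_D)$, that is, a basis of unit vectors whose coordinate functionals have norm one. It has at most $L^C$ elements. Chebyshev's inequality and a union bound control all the basis elements, for all $D$. Linearity gives the first claim.

For the second, take $D=B(b)$. Since $\xi$ vanishes on constants, assume $\psi(0)=0$. As $w$ decreases along rays, $[\psi]_b\le b[\nabla\psi]_b$. ∎

**Lemma 4 (sampling).** *There is a constant $C_1$ such that the following holds w.h.p. For every $f\in\mathcal P_M$, every $y\in B(r)$ and every integer $k\in[C_1\nu,\nu\ell]$, at least $e^{-CR}w(y)^2$ particles satisfy $\big||X^i|^2-|y|^2\big|\le6$ and*
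$$|f(y)|w(y)\le C(9d)^k|f(X^i)|\,w(y)+e^{-k}[f]_r. \tag{16}$$
*Consequently,*
$$[f]_r\le e^{C\nu}\sqrt N\,\|f\|_N,\qquad\forall f\in\mathcal P_M. \tag{17}$$

*Proof.* Take a $1/R$-net of $B(r)$ with at most $L^C$ points. To each net point $x$ attach the convex cell
$$Q_x=\{x+v:\ |v|\le1,\ |x\cdot v|\le1\}.$$
These cells cover $B(r)$ and have volume at least $c/R$. On $Q_x$ the squared norm differs from $|x|^2$ by at most $3$, so $w$ and $\rho$ vary by bounded factors. By A1, (9) and the choice of $r$,
$$N\mu(Q_x)\ge c\,w(r)^2/R\ge c\,\nu^de^{\sqrt\ell/2},\qquad N\mu(Q_x)\ge e^{-CR}w(x)^2.$$
By Chernoff's bound, w.h.p. every cell contains $n_x\ge\frac12N\mu(Q_x)$ particles.

Given $n_x$, these particles are i.i.d. with density comparable to the uniform density on $Q_x$. Also $\dim\mathcal P_{\lceil2\nu\ell\rceil}\le C(\nu\ell)^d=o(n_x)$. So (T4) gives the following, with failure probability at most $e^{-cn_x}$ per cell:

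> Every set $\{|q|\ge t\}$ with $\deg q\le\nu\ell$ that fills at least half the volume of $Q_x$ contains at least $cn_x$ of its particles.

By (T2), this applies to the set $\{|q|\ge(9d)^{-k}\sup_{Q_x}|q|\}$ whenever $q\in\mathcal P_k$.

Now choose a cell $Q_x$ containing $y$. Let $P=f\tilde w$, with $\lambda=2$ in (13), and let $S=\sup_{B(r)}|P|$. Then $\deg P\le CM$. Put $A=9de^2$. For $x+v\in Q_x$ and $z=x+\zeta v$ with $\zeta\in\mathbb C$, $|\zeta|\le A$,
$$|z|^2+\Big|\sum_jz_j^2-r^2\Big|\le r^2+4A+2A^2.$$
Thus $\tau\le(A+1)/r$ in (T3), and $|P(z)|\le e^{C\nu}S$.

Let $q$ be the Taylor polynomial of $P$ of degree $k$ at $x$. Cauchy's estimates in $\zeta$ give $|P-q|\le A^{-k}e^{C\nu}S$ on $Q_x$. Hence at least $cn_x$ particles of the cell satisfy
$$|P(y)|\le(9d)^k|P(X^i)|+2e^{-2k+C\nu}S.$$
For $C_1$ large, this and (13) give (16).

For (17), take $k=\lceil C_1\nu\rceil$ and a point $y$ attaining $[f]_r$. The count of particles shows that one of them has $|f(X^i)|^2w(y)^2\le e^{CR}N\|f\|_N^2$. Insert this in (16) and absorb the last term. ∎

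### C. Proof of Theorem 1(i)

By (17), a field in $\nabla\mathcal P_M$ that vanishes at all particles is zero. So (4) has a unique solution, and $\eta=\nabla u$ for some $u\in\mathcal P_M$. Put $E=\sqrt N\|\eta\|_N$.

*Upper bound.* Equation (6), Lemma 3, (15), (10) and (17) give
$$E^2=\xi(u)\le L^C[\eta]_b,\qquad[\eta]_b\le e^{(1+o(1))\Gamma}[\eta]_r,\qquad[\eta]_r\le e^{C\nu}E. \tag{18}$$
Hence $E\le e^{(1+o(1))\Gamma}$.

*Lower bound, step 1: isolating one particle.* Let $\Theta$ be a $1/L$-net of the unit sphere with at most $L^C$ points, and let $k=\lceil\nu/\ell\rceil$. By (11), the expected number of particles with $|\theta\cdot X^j|>r_0$ is at most $C\nu^de^{-\sqrt\ell/2}=o(k^d)$. By Chernoff's bound, w.h.p. this number is smaller than $\dim\mathcal P_k$ for every $\theta\in\Theta$.

For each $\theta\in\Theta$ and each $i$, choose $q_{\theta,i}\in\mathcal P_k$ as a measurable function of $(X^j)_{j\ne i}$, with $\sup_{B(b)}|q_{\theta,i}|=1$. Whenever possible, require it to vanish at all $X^j$ with $j\ne i$ and $|\theta\cdot X^j|>r_0$. On the preceding event this is always possible.

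The polynomial $q_{\theta,i}$ is independent of $X^i$. On the shell $b_0\le|x|\le b$ we have $\rho\le L^C/N$. So, for fixed $\beta>0$, (T2) gives
$$\mathsf P\big[b_0\le|X^i|\le b,\ |q_{\theta,i}(X^i)|\le L^{-\beta k}\big]\le L^{C-\beta}/N,$$
with $C$ independent of $\beta$. For $\beta$ large, a union bound shows that w.h.p. none of these events occurs.

Apply this to $X^*$ and to the $\theta\in\Theta$ nearest to $X^*/|X^*|$. We obtain $q\in\mathcal P_k$ with $|q|\le1$ on $B(b)$ and $|q(X^*)|\ge e^{-C\nu}$. It vanishes at every other particle outside
$$D_\theta:=B(b)\cap\{|\theta\cdot x|\le r_0\}.$$

*Step 2: the test function.* Let $n=M-m-2k-1\sim M-L/2$, let $T_n$ be the Chebyshev polynomial, and put
$$\psi_0(x)=q(x)^2\,H(\theta\cdot x)\,T_n(\theta\cdot x/r_0).$$
Since $(\theta\cdot X^*)^2-r_0^2=b^2-r^2+O(\sqrt\ell)$, the last factor equals $e^{(1+o(1))\Gamma}$ at $X^*$. By (T5), $\psi_0(X^*)\ge e^{(1-o(1))\Gamma}$.

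The vector $g=\nabla\psi_0(X^*)/\psi_0(X^*)$ satisfies $|g|\le e^{C\nu}$. This follows from (T1), (T5) and the bound $T_n'/T_n\le n^2$ on $[1,\infty)$. Define
$$\psi(x)=\big(1-g\cdot(x-X^*)\big)\psi_0(x)\in\mathcal P_M.$$
It has three properties:

- $\psi(X^*)=\psi_0(X^*)$ and $\nabla\psi(X^*)=0$.
- Both $\psi$ and $\nabla\psi$ vanish at all other particles outside $D_\theta$.
- On $D_\theta$, $(|\psi|+|\nabla\psi|)w\le e^{C\nu}$.

The last property uses (T1), (T5), the inequality $w(x)\le w(\theta\cdot x)$, and the bounds $|T_n|\le1$, $|T_n'|\le n^2$ on $[-1,1]$.

By (12), $\sqrt N\|\nabla\psi\|_N\le e^{C\nu}$. Lemma 3 for the family $\{D_\theta\}_{\theta\in\Theta}$ gives $|\xi_{D_\theta}(\psi)|\le e^{C\nu}$. By A2 and (12), $|h(X^*)-\hat h_N|\ge c$. Therefore
$$|\xi(\psi)|=\big|(h(X^*)-\hat h_N)\psi(X^*)+\xi_{D_\theta}(\psi)\big|\ge e^{(1-o(1))\Gamma}.$$
Now (7) yields $E\ge e^{(1-o(1))\Gamma}$. ∎

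Substituting this into (18) also gives
$$[\eta]_r=e^{(1+o(1))\Gamma},\qquad[\eta]_b=e^{(2+o(1))\Gamma}. \tag{19}$$

### D. Proof of Theorem 1(ii) and (iii)

*A cutoff.* Let $j=\lceil M/\ell\rceil$, and let $t_0\in(0,b]$ satisfy $b^2-t_0^2=O(\ell^4)$. There are a polynomial $\chi$ of degree at most $j$ and a point $t_1\in(0,t_0)$, with $b^2-t_1^2=O(\ell^4)$, such that
$$0\le\chi\le2\ \text{ on }[-b,b],\qquad\chi(t_0)\ge1,\qquad\chi\le e^{-3\Gamma}\ \text{ on }[-b,t_1]. \tag{20}$$
To construct them, put $\omega=\ell^2/\sqrt L$ and
$$\Lambda(\vartheta)=\frac{T_j\big(\cos(\vartheta/2)/\cos(\omega/2)\big)^2}{T_j\big(1/\cos(\omega/2)\big)^2}.$$
This is an even trigonometric polynomial of degree $j$, with $0\le\Lambda\le\Lambda(0)=1$. At distance at least $\omega$ from $2\pi\mathbb Z$, it is at most $4e^{-j\omega}\le4e^{-\nu\ell}$. Write $t_0=b\cos\vartheta_0$ with $\vartheta_0\in[0,\pi/2)$, and take
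$$\chi(b\cos\vartheta)=\Lambda(\vartheta-\vartheta_0)+\Lambda(\vartheta+\vartheta_0),\qquad t_1=b\cos(\vartheta_0+\omega).$$

*Part (ii).* The upper bound follows from $\max_i|\eta(X^i)|\le E$.

For the lower bound, (19) provides unit vectors $v,\theta$ and $t_0\in(r,b]$ such that
$$f(t):=v\cdot\eta(t\theta)\quad\text{satisfies}\quad|f(t_0)|w(t_0)=[\eta]_b. \tag{21}$$
Apply (15) to $f\chi$. Since $js=o(\Gamma)$,
$$\sup_{[-r,r]}|f\chi|w\ge e^{(1-o(1))\Gamma}.$$
At points $t\le t_1$ of this interval, $|f\chi|w\le e^{-3\Gamma}[\eta]_r\le1$. So some $t\in(t_1,r]$ has $|f(t)|w(t)\ge e^{(1-o(1))\Gamma}$, and there $w(t)\le e^{C\ell^4}$.

Fix $\varepsilon>0$ and apply (16) to $v\cdot\eta$, with $y=t\theta$ and $k=\lceil\varepsilon\Gamma\rceil$. By (19), the last term of (16) is negligible. We obtain a particle with
$$b^2-|X^i|^2=O(\ell^4),\qquad|\eta(X^i)|\ge e^{(1-\varepsilon\log(9d)-o(1))\Gamma}. \tag{22}$$
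As $\varepsilon$ is arbitrary, (ii) follows.

*Part (iii).* Take the particle in (22). After a reflection, $X^i>0$. Use (20) with $t_0=X^i$, and let $p=H\chi$. Then $\deg p\le m+j<M$ and $[p]_b\le C$. Equation (6) and Lemma 3, applied to a primitive of $p$, give
$$\Big|\sum_l\eta(X^l)p(X^l)\Big|\le L^C.$$
By (12) and Cauchy–Schwarz, the particles with $X^l\le t_1$ contribute at most $L^Ce^{-3\Gamma}E\le1$.

On $(t_1,b]$ we have $p\ge0$ by (T5). Moreover,
$$p(X^i)\ge e^{-C\ell^4},\qquad\sum_{X^l>t_1}p(X^l)\le Cw(t_1)\sum_lw(X^l)^{-2}\le e^{C\ell^4}.$$
The term $\eta(X^i)p(X^i)$ must therefore be cancelled, up to $L^C$, by terms of the opposite sign. So at some particle, $\eta$ has the opposite sign and modulus at least $e^{-C\ell^4}|\eta(X^i)|$. ∎

### E. Proofs of Theorems 2 and 3

*Theorem 2.* For fixed $\lambda>0$ and $M=\lceil\lambda M_*\rceil$, we have $\log M\sim\frac32\ell$. Thus
$$2\Gamma\sim M\sqrt{(6d-2)\ell/L}\sim\lambda L,$$
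and Theorem 1 gives $\|\eta\|_N^2=N^{\lambda-1+o(1)}$ w.h.p. Take $\lambda=1\pm\delta$ and use the monotonicity in (7). This proves (ii), and shows that $\|\eta\|_N\to0$ in case (i).

The expectation of the first term of (5) is at most $\inf_{\psi\in\mathcal P_M}\|\nabla\psi-\nabla\phi\|_2^2$. This tends to zero because polynomials are dense in $H^1(\mu)$. Indeed, suppose that $f\in H^1(\mu)$ is orthogonal to them. The distribution $f\rho-\nabla\cdot(\rho\nabla f)$ has an entire Fourier transform, all of whose derivatives vanish at the origin. So $f$ is orthogonal to the dense subspace $C_c^\infty$, and $f=0$. ∎

*Theorem 3.* We may assume $\alpha\le\frac12$. Let $g$ be a component of $\mathsf K$ and let $n_N=\lceil2M_*\rceil$. By Theorem 2(ii), w.h.p. any degree with $\mathrm{mse}\le N^{-\alpha}$ is at most $n_N$.

Apply (T4) to the span of $g$ and $\mathcal P_{n_N}$, with $\tau=N^{-1/3}$. Its failure probability tends to zero. The hypothesis therefore provides, for every large $N$, a deterministic polynomial $p_N\in\mathcal P_{n_N}$ with
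$$\mu\big(|p_N-g|\ge N^{-\alpha/4}\big)\le N^{-\alpha/2}+2N^{-1/3}\le3N^{-\alpha/2}. \tag{23}$$

Let $\varrho=\frac12\sqrt{\alpha L}$. On $B(\varrho)$ we have $\rho\ge cN^{-\alpha/8}$. So $|p_{2N}-p_N|\le2N^{-\alpha/4}$ on this ball, outside a set of volume at most $CN^{-3\alpha/8}$. By (T1), $|p_{2N}-p_N|\le4N^{-\alpha/4}$ on the whole ball.

Fix $A>0$. For $z\in\mathbb C^d$ with $|z|\le A$, (T3) gives
$$|p_{2N}(z)-p_N(z)|\le4N^{-\alpha/4}e^{An_{2N}/\varrho}=N^{-\alpha/4+o(1)},$$
because $n_{2N}/\varrho=O(L/\sqrt\ell)$. Hence $p_{2^j}$ converges locally uniformly on $\mathbb C^d$. The limit is entire, and by (23) and continuity it equals $g$ on $\mathbb R^d$. ∎

### F. Proof of Theorem 4

*Upper bounds.* Apply Theorem 1 and (17) at the larger degree $\lceil(\kappa+1)L\rceil$, and use the monotonicity in (7). W.h.p. the solution at degree $M$ is unique and $[\eta]_r\le N^{o(1)}$, with $r\sim R$.

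Suppose $\kappa<\frac12$. Fix $\kappa'\in(\kappa,\frac12)$, and use (14) with $n=\lceil\kappa'L\rceil$ and $\varrho=2\sqrt n<r$. The exponent is $-\frac n2(\sinh2\sigma-2\sigma)$. Thus $|\eta|w\le N^{o(1)}$ everywhere, and $|\eta|w\le N^{-c}$ for $|x|\ge(\varrho+R)/2$. Inside that radius $w\ge N^c$, while $w\ge L^{-C}$ on $B(b)$. So $\sup_{B(b)}|\eta|\to0$. Together with Theorem 1(ii), this proves (i).

For (ii), (9) gives
$$N\|\eta\|_2^2\asymp\int|\eta|^2w^2e^{\gamma(|x|-R)}dx. \tag{24}$$
The ball $B(r)$ contributes at most $N^{o(1)}$. At $|x|=r\cosh\sigma$, (14) with $n=M$ bounds the integrand by
$$\exp\big(L\,G(\sigma)+o(L)\cosh2\sigma\big),\qquad G(\sigma)=2\kappa\sigma-\tfrac12\sinh2\sigma.$$
The maximum of $G$ on $[0,\infty)$ is $0$ if $\kappa\le\frac12$, and $J(\kappa)$ otherwise. Integration in polar coordinates gives both upper bounds.

*Lower bound.* Let $\kappa>\frac12$, and use the radii belonging to the degree $M$. Take $f$ and $t_0=r\cosh\sigma_0$ from (21), so that $0<\sigma_0\le s$. Let $F$ be given by Lemma 2 with $n=M$, $\varrho=r$ and $W=[\eta]_r$. By (14) and (19),
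$$e^{(1+o(1))\Gamma}\le|F(e^{-\sigma_0})|\,e^{(M-r^2/4)\sigma_0}.$$
Since $|F|\le1$, (10) forces $\sigma_0\sim s$ and
$$-\log|F(e^{-\sigma_0})|=o(L\sigma_0). \tag{25}$$

Fix $\varepsilon>0$ and a nondegenerate compact interval $I\subset(0,\infty)$ on which $G\ge J(\kappa)-\varepsilon$. Let $\Omega$ be the harmonic measure of the slit $\{e^{-\sigma}:\sigma\in I\}$ in the unit disc with that slit removed. By the maximum principle on an annulus, $\Omega(\zeta)\ge c\log(1/|\zeta|)$ near the unit circle.

If $|F|\le N^{-\varepsilon}$ on the whole slit, subharmonicity would give
$$\log|F(e^{-\sigma_0})|\le-\varepsilon L\,\Omega(e^{-\sigma_0})\le-c\varepsilon L\sigma_0,$$
which contradicts (25). So by (14) and (19), some point $x$ with $|x|\le CR$ satisfies
$$|v\cdot\eta(x)|^2w(x)^2\ge N^{J(\kappa)-3\varepsilon-o(1)}.$$
By (13) and (T1), applied to $(v\cdot\eta)\tilde w$, the same bound holds on a set of volume at least $L^{-C}$. Insert this in (24), where $e^{\gamma(|x|-R)}\ge N^{-o(1)}$, and let $\varepsilon\downarrow0$. ∎
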